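# A Duality-Free Proof of the Optimality of Affine Policies under Supermodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Iancu, Sharma and Sviridenko on affine decision rules in robust optimization. The theorem concerns uncertainty sets obtained from the unit hypercube by imposing precedence constraints. It produces a worst-case optimal affine rule when the cost is convex in the decision and remains convex and supermodular in the uncertainty under certain interpolating rules. The original proof combines a description of concave envelopes, linear programming duality, and an analysis of adjacent vertices.

We prove the full theorem without any of these tools. The argument is a short induction: divide the vertices according to which of two coordinates is larger, solve each half, and move from one solution toward the other until a constraint blocks the way. Supermodularity shows that the stopping point solves both halves. The assumption on the optimal value function is never used. For finite costs that are continuous in the decision, the same argument works with quasiconvexity and quasisupermodularity in place of convexity and supermodularity.

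## 1 Introduction

Sequential decisions under uncertainty are often modeled as a game in which nature selects disturbances from a known set and a decision maker responds. Dynamic programming describes the best responses, but computing them is usually expensive. A common remedy is to allow only responses that are affine in the disturbances [Ben-Tal et al., 2004]. It is then important to know when this restriction leaves the worst-case cost unchanged.

Positive answers are known for two-stage linear problems with simplex uncertainty [Bertsimas and Goyal, 2012], and for one-dimensional systems with interval disturbances and linear control costs [Bertsimas et al., 2010]. Iancu et al. [2012] explained the second result through supermodularity and extended it to lattice uncertainty sets. Their main theorem (Theorem 1) is the subject of this paper. All numbering and comparisons refer to their March 2012 manuscript. Later work treats other settings: segregated affine rules in distributionally robust models [Long et al., 2024], pointwise optimality [Georghiou et al., 2026], and exactness for all right-hand sides of a linear program [Leclère, 2026].

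The proof of Iancu et al. has three substantial steps:

1. It identifies the concave envelope of the value function with its Lovász extension, using results of Lovász [1983] and Tawarmalani et al. [2013].
2. It extracts the desired rule from an optimal dual solution of a linear program.
3. It verifies that rule through complementary slackness and a lemma on adjacent vertices of the uncertainty set.

We know of no other published proof. The last two steps can be shortened by quoting the optimality conditions for concave maximization, or the min-max theorem of Edmonds [1970]. One can also combine the minimax theorem with an uncrossing argument. Each of these routes still needs a duality theorem, together with the greedy or uncrossing theory of supermodular functions.

Our contributions are as follows.

- We prove the theorem at full strength from the definitions. The proof is contained in Section 3.1 and invokes no duality, separation or envelope theorem. It uses the supermodular inequality twice, both times in the same way.

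- We weaken the hypotheses. Convexity and supermodularity of the value function can be dropped. When the cost is finite and continuous in the decision, the remaining conditions can be replaced by their ordinal versions.

- We use the same induction to reprove a companion result of Iancu et al.: on these uncertainty sets, convex supermodular costs can be replaced by affine upper bounds without raising the worst-case total.

Several ingredients are borrowed. The interpolating rules, and the plan of averaging them, are due to Iancu et al. Splitting a partial order on an incomparable pair is a standard device, and underlies the usual triangulation of order polytopes (see Stanley [1986]). Moving along a segment between two partial solutions is familiar from elementary proofs of minimax theorems [Terkelsen, 1972, Komiya, 1988].

The *statement* of our Lemma 1 also follows from the minimax theorem and the known fact that an optimal mixed strategy in a supermodular game can be supported on a chain. That fact comes from Lovász [1983] and is recorded, in submodular form, by Li et al. [2026]. For modular functions, the lemma is closely related to Edmonds' theorem and to Weber's theorem on the core [Weber, 1988, Derks, 1992]. What we believe to be new is its direct proof, and the resulting derivation of the theorem on affine rules.

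Section 2 states the two problems that we consider. Section 3 proves the main theorem and discusses its hypotheses, Section 4 treats affine cost bounds, and Section 5 concludes.

### 1.1 Notation

Let $V=\{1,\dots,n\}$, and let $\mathbf 1_S$ be the indicator vector of $S\subseteq V$. Vectors are compared componentwise, and $x\wedge y$ and $x\vee y$ denote the componentwise minimum and maximum. A *chain* is a set of pairwise comparable vectors. A *sublattice* of $\{0,1\}^n$ is a nonempty subset closed under $\wedge$ and $\vee$. A real-valued function $h$ on a sublattice $L$ is *supermodular* if

$$h(x)+h(y)\le h(x\wedge y)+h(x\vee y),\qquad \forall\, x,y\in L.$$

The set of vertices of a polytope $P$ is $\operatorname{ext}(P)$.

## 2 Problem Statement

Given a directed acyclic graph $(V,E)$, nature chooses a point of

$$\mathcal W=\{w\in[0,1]^n : w_i\ge w_j,\ \forall\,(i,j)\in E\}. \tag{1}$$

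Acyclicity is implicit in Iancu et al. [2012], since otherwise the permutations used in their theorem do not exist. It loses no generality: coordinates on a directed cycle are equal throughout $\mathcal W$ and can be merged.

After seeing $w$, the decision maker chooses $u\in\mathbb R^m$ and pays $f(w,u)$. We allow $f$ to take the value $+\infty$, so that it can encode constraints. Let $u^\star(w)\in\arg\min_u f(w,u)$ be a Bellman-optimal response, and put $f^\star(w)=f(w,u^\star(w))$.

**Problem 1.** *Find conditions under which some affine rule $w\mapsto Qw+q$ satisfies*

$$\max_{w\in\mathcal W}f(w,Qw+q)=\max_{w\in\mathcal W}f^\star(w).$$

Computing such a rule is easier when the costs are affine as well, which leads to a second question.

**Problem 2.** *Given costs $c_1,\dots,c_T$ on $\mathcal W$, find conditions under which there are affine functions $z_r\ge c_r$ whose sum has the same maximum on $\mathcal W$ as $c_1+\dots+c_T$.*

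## 3 Discussion of Problem 1

Every $w\in\mathcal W$ is the average, over $s\in(0,1)$, of the vectors $\mathbf 1_{\{i\,:\,w_i>s\}}$, and these belong to $\mathcal W$. Hence $\operatorname{ext}(\mathcal W)=\mathcal W\cap\{0,1\}^n$. This set is a sublattice, because $\wedge$ and $\vee$ preserve each inequality $w_i\ge w_j$.

Let $\Pi^{\mathcal W}$ be the set of orderings $\pi=(\pi(1),\dots,\pi(n))$ of $V$ in which $i$ precedes $j$ for every $(i,j)\in E$. It is nonempty by acyclicity. For $\pi\in\Pi^{\mathcal W}$, let $\Delta_\pi\subseteq\mathcal W$ be the simplex with vertices

$$v^\pi_k=\mathbf 1_{\{\pi(1),\dots,\pi(k)\}},\qquad k=0,\dots,n.$$

These $n+1$ points are affinely independent, so there is a unique affine rule with

$$Q^\pi w+q^\pi=u^\star(w),\qquad\forall\, w\in\operatorname{ext}(\Delta_\pi). \tag{2}$$

For a vertex $\hat w$ of $\mathcal W$, let

$$\mathscr S_{\hat w}=\{\pi\in\Pi^{\mathcal W}:\hat w\in\operatorname{ext}(\Delta_\pi)\}.$$

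Any convex weights $\lambda=(\lambda_\pi)_{\pi\in\mathscr S_{\hat w}}$ define an averaged rule through

$$\bar Q=\sum_{\pi\in\mathscr S_{\hat w}}\lambda_\pi Q^\pi,\qquad \bar q=\sum_{\pi\in\mathscr S_{\hat w}}\lambda_\pi q^\pi. \tag{3}$$

The following is Theorem 1 of Iancu et al. [2012], with one additional assertion at the end.

**Theorem 1.** *Let $\mathcal W$ be given by (1), and assume the following.*

**[A1]** *The function $f^\star$ is convex on $\mathcal W$ and supermodular on $\operatorname{ext}(\mathcal W)$.*

**[A2]** *For each $w\in\mathcal W$, the function $(Q,q)\mapsto f(w,Qw+q)$ is convex.*

**[A3]** *There is a vertex $\hat w$ maximizing $f^\star$ on $\mathcal W$ such that, for every rule (3), the function $w\mapsto f(w,\bar Qw+\bar q)$ is convex on $\mathcal W$ and supermodular on $\operatorname{ext}(\mathcal W)$.*

*Then some rule (3) satisfies*

$$\max_{w\in\mathcal W}f(w,\bar Qw+\bar q)=\max_{w\in\mathcal W}f^\star(w). \tag{4}$$

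*Moreover, [A1] may be omitted.*

By (2), each rule $(Q^\pi,q^\pi)$ is optimal along one chain of vertices. The difficulty is to find a single average of these rules that performs well enough at all vertices.

### 3.1 Proof of Theorem 1

We use supermodularity only through the following immediate consequence of its definition:

$$h(x)=0,\quad h(x\wedge y)\le0,\quad h(x\vee y)\le0\qquad\Longrightarrow\qquad h(y)\le0. \tag{5}$$

The first lemma passes from chains to a whole lattice.

**Lemma 1.** *Let $L$ be a sublattice of $\{0,1\}^n$, and let $\mathcal F$ be a convex set of supermodular functions on $L$. Suppose that, for each chain in $L$, some member of $\mathcal F$ is nonpositive on that chain. Then some member of $\mathcal F$ is nonpositive on $L$.*

*Proof.* We use induction on $|L|$. If $L$ is a chain, there is nothing to prove. Otherwise $L$ contains two incomparable vectors, so there are coordinates $i,j$ for which

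$$L_0=\{w\in L:w_i\ge w_j\}\qquad\text{and}\qquad L_1=\{w\in L:w_i\le w_j\}$$

are both proper sublattices of $L$. By induction, there are $h_0,h_1\in\mathcal F$ with $h_0\le0$ on $L_0$ and $h_1\le0$ on $L_1$. Take the largest $t\in[0,1]$ such that

$$h_t=(1-t)h_0+th_1\in\mathcal F$$

is nonpositive on $L_0$. If $t=1$, then $h_t\le0$ on $L_0\cup L_1=L$, and we are done.

If $t<1$, then some point of the finite set $L_0$ prevents $t$ from increasing. That is, some $x\in L_0$ has $h_t(x)=0<h_1(x)$. Thus $x\notin L_1$, which means $(x_i,x_j)=(1,0)$.

Any $y\in L\setminus L_0$ has $(y_i,y_j)=(0,1)$. Coordinates $i$ and $j$ are therefore equal in $x\wedge y$ and in $x\vee y$. Both points lie in $L_0$, where $h_t\le0$, so (5) gives $h_t(y)\le0$. Hence $h_t\le0$ on $L$. ∎

The second lemma is the familiar observation that the simplices $\Delta_\pi$ account for all chains.

**Lemma 2.** *Every chain in $\operatorname{ext}(\mathcal W)$ is contained in $\operatorname{ext}(\Delta_\pi)$ for some $\pi\in\Pi^{\mathcal W}$.*

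*Proof.* Add $\mathbf 1_\emptyset$ and $\mathbf 1_V$ to the chain, and let $\emptyset=S_0\subset\dots\subset S_r=V$ be the supports of its members. Form $\pi$ by listing the blocks $S_1\setminus S_0,\dots,S_r\setminus S_{r-1}$ in turn, ordering each block according to a fixed $\sigma\in\Pi^{\mathcal W}$. Every $S_k$ is then an initial segment of $\pi$. If $(i,j)\in E$, each $S_k$ containing $j$ also contains $i$. So $i$ lies in the block of $j$ or in an earlier one, and in both cases it precedes $j$. ∎

*Proof of Theorem 1.* Let $J^\star=f^\star(\hat w)$. For $\pi\in\mathscr S_{\hat w}$, define

$$h^\pi(w)=f(w,Q^\pi w+q^\pi)-J^\star.$$

By [A3], $h^\pi$ is convex on $\mathcal W$ and supermodular on $\operatorname{ext}(\mathcal W)$, and convex combinations inherit both properties. By (2),

$$h^\pi\le0\ \text{ on }\operatorname{ext}(\Delta_\pi),\qquad h^\pi(\hat w)=0.$$

Let $L$ be the set of vertices of $\mathcal W$ that are comparable with $\hat w$. It is a sublattice, since two of its members are both below $\hat w$, both above $\hat w$, or comparable with each other. Any chain in $L$ remains a chain when $\hat w$ is added. By Lemma 2, it is therefore contained in $\operatorname{ext}(\Delta_\pi)$ for some $\pi\in\mathscr S_{\hat w}$, and $h^\pi$ is nonpositive on it. Lemma 1, applied to the convex hull of the $h^\pi$, gives convex weights $\lambda$ such that

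$$h=\sum_{\pi\in\mathscr S_{\hat w}}\lambda_\pi h^\pi\le0\quad\text{on }L.$$

For any vertex $y$ of $\mathcal W$, both $\hat w\wedge y$ and $\hat w\vee y$ belong to $L$. Since $h(\hat w)=0$, implication (5) gives $h(y)\le0$. By convexity, $h\le0$ on all of $\mathcal W$. For the rule (3) with these weights, [A2] now yields

$$f^\star(w)\le f(w,\bar Qw+\bar q)\le J^\star+h(w)\le J^\star,\qquad\forall\, w\in\mathcal W.$$

Equality holds throughout at $w=\hat w$, which proves (4). Condition [A1] was not used. ∎

### 3.2 Example and Discussion of the Conditions

The following example shows that averaging is necessary, and traces one step of the induction.

**Example 1.** Let $\mathcal W=[0,1]^2$, write $s=w_1+w_2$, and take

$$f(w,u)=2|u|+4\max(0,s-1-u)-s.$$

Then $u^\star(w)=\max(0,s-1)$ and $f^\star(w)=|s-1|-1$, so we may take $\hat w=(0,0)$ and $J^\star=0$. The two interpolating rules are $u=w_2$ and $u=w_1$. The average $u=(1-t)w_2+tw_1$ has cost

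$$h_t(w)=(1-2t)(w_2-w_1).$$

Each interpolating rule thus has worst-case cost $1$. Starting from $t=0$, the function $h_t$ stays nonpositive on $\{w_1\ge w_2\}$ until the vertex $(1,0)$ blocks further movement at $t=1/2$. This is the only weight that attains $J^\star$.

The proof only compares costs with the level $J^\star$, so it survives under ordinal assumptions. Recall that a function is *quasiconvex* if its sublevel sets are convex. A *quasisupermodular* function $F$ on a lattice [Milgrom and Shannon, 1994] satisfies

$$F(x)\ge F(x\wedge y)\quad\Longrightarrow\quad F(x\vee y)\ge F(y), \tag{6}$$

together with a strict version that we do not need.

**Proposition 1.** *Let $f$ be real-valued, and continuous and quasiconvex in $u$ for each $w$. Let $\hat w$ be a vertex maximizing $f^\star$ on $\mathcal W$. Suppose that, for every rule (3), the function $w\mapsto f(w,\bar Qw+\bar q)$ is quasiconvex on $\mathcal W$ and satisfies (6) on $\operatorname{ext}(\mathcal W)$. Then some rule (3) satisfies (4).*

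*Proof.* For convex weights $\lambda$, put $h^\lambda(w)=f(w,\bar Qw+\bar q)-J^\star$. Each $h^\lambda$ satisfies (5), by (6). Each also vanishes at $\hat w$, because every rule (3) takes the value $u^\star(\hat w)$ there.

Repeat the induction of Lemma 1 on the lattice $L$ of vertices comparable with $\hat w$. Chains are handled by Lemma 2 as before. Given weights $\lambda^0$ and $\lambda^1$ for the two halves, now set $h_t=h^{(1-t)\lambda^0+t\lambda^1}$. By continuity, there is a largest $t\in[0,1]$ with $h_t\le0$ on $L_0$.

If $t<1$, then, since $L_0$ is finite, some $x\in L_0$ has $h_s(x)>0$ along a sequence $s\downarrow t$. Continuity gives $h_t(x)=0$. Quasiconvexity in $u$, together with $h_0(x)\le0$, gives $h_1(x)>0$. The rest of the inductive step uses only (5).

We obtain $\lambda$ with $h^\lambda\le0$ on $L$. Applying (5) at $\hat w$ extends this bound to all vertices, and quasiconvexity in $w$ extends it to $\mathcal W$. Since $h^\lambda(\hat w)=0$, equation (4) follows. ∎

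## 4 Discussion of Problem 2

Lemma 1 also gives the affine cost bounds that Iancu et al. [2012] use in their supply chain application.

**Theorem 2.** *Let $\mathcal W$ be given by (1), and let $c_1,\dots,c_T:\mathcal W\to\mathbb R$ be convex on $\mathcal W$ and supermodular on $\operatorname{ext}(\mathcal W)$. Then there are affine functions $z_r\ge c_r$ on $\mathcal W$ such that*

$$\max_{w\in\mathcal W}\sum_{r=1}^T z_r(w)=\max_{w\in\mathcal W}\sum_{r=1}^T c_r(w).$$

*Proof.* For $\pi\in\Pi^{\mathcal W}$, let $z_r^\pi$ be the affine function that agrees with $c_r$ on $\operatorname{ext}(\Delta_\pi)$. We first check the greedy inequality $z_r^\pi\ge c_r$ of Edmonds [1970]. Write $v_k=v_k^\pi$. For every vertex $x$ of $\mathcal W$ and every $k\ge1$,

$$c_r(x\wedge v_k)-c_r(x\wedge v_{k-1})\le x_{\pi(k)}\,\big[c_r(v_k)-c_r(v_{k-1})\big].$$

Indeed, both sides vanish if $x_{\pi(k)}=0$. Otherwise, this is the supermodular inequality for $x\wedge v_k$ and $v_{k-1}$. Summing over $k$ gives $c_r(x)\le z_r^\pi(x)$, and convexity extends the bound to $\mathcal W$.

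Let $J$ be the maximum of $\sum_r c_r$ on $\mathcal W$. The function $\sum_r z_r^\pi-J$ is affine, hence supermodular, and it is nonpositive on $\operatorname{ext}(\Delta_\pi)$. By Lemmas 1 and 2, some convex combination of these functions, with weights $\lambda_\pi$, is nonpositive on $\operatorname{ext}(\mathcal W)$ and therefore on $\mathcal W$. The functions $z_r=\sum_\pi\lambda_\pi z_r^\pi$ satisfy $z_r\ge c_r$ and $\sum_r z_r\le J$, as required. ∎

Theorem 2 is the supermodular case of Theorem 3 in Iancu et al. [2012], whose extra linear term can be included among the $c_r$. We do not claim their general statement. In the 2012 manuscript it replaces supermodularity by *pairwise* additivity of concave envelopes, and this is insufficient for three or more costs.

To see why, take the three convex costs $|w_i-w_j|$, $i<j$, on $[0,1]^3$. Any two of them become supermodular when their common coordinate is reflected, so their envelopes add (Corollary 4 of that manuscript). The three costs sum to at most $2$. However, each equals $1$ at two antipodal vertices, so any affine upper bounds sum to at least $3$ at the center of the cube.

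## 5 Conclusions

The optimality theorem of Iancu, Sharma and Sviridenko reduces to one elementary fact: in a convex family of supermodular functions on a sublattice of $\{0,1\}^n$, a bound that can be met on each chain can be met on the whole lattice. Interpolation meets the bound on chains, and a one-parameter averaging step joins the pieces. This removes the need for concave envelopes, duality and vertex adjacency, and it extends to the ordinal setting of Proposition 1.

The induction constructs the weights explicitly, but it may visit exponentially many chains. We offer it as a proof and make no claim about computational efficiency.

## References

A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.

D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134(2):491–531, 2012.

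D. Bertsimas, D. A. Iancu, and P. A. Parrilo. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research*, 35(2):363–394, 2010.

J. J. M. Derks. A short proof of the inclusion of the core in the Weber set. *International Journal of Game Theory*, 21:149–150, 1992.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

A. Georghiou, A. Tsoukalas, and W. Wiesemann. On the optimality of affine decision rules in distributionally robust optimization. *Management Science*, 2026. doi:10.1287/mnsc.2023.00053.

D. A. Iancu, M. Sharma, and M. Sviridenko. Supermodularity and affine policies in dynamic robust optimization. Manuscript, March 20, 2012. Revised version in *Operations Research*, 61(4):941–956, 2013.

H. Komiya. Elementary proof for Sion's minimax theorem. *Kodai Mathematical Journal*, 11(1):5–7, 1988.

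V. Leclère. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389, 2026.

Y. Li, F. Jiang, Y. Feng, K. Zheng, L. Niu, B. Ramasubramanian, B. Alomair, L. Bushnell, and R. Poovendran. Polyhedral instability governs regret in online learning. arXiv:2605.13692, 2026.

D. Z. Long, J. Qi, and A. Zhang. Supermodularity in two-stage distributionally robust optimization. *Management Science*, 2024. doi:10.1287/mnsc.2023.4748.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

P. Milgrom and C. Shannon. Monotone comparative statics. *Econometrica*, 62(1):157–180, 1994.

R. P. Stanley. Two poset polytopes. *Discrete & Computational Geometry*, 1:9–23, 1986.

M. Tawarmalani, J.-P. P. Richard, and C. Xiong. Explicit convex and concave envelopes through polyhedral subdivisions. *Mathematical Programming*, 138:531–577, 2013.

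F. Terkelsen. Some minimax theorems. *Mathematica Scandinavica*, 31:405–413, 1972.

R. J. Weber. Probabilistic values for games. In A. E. Roth, editor, *The Shapley Value*, pages 101–119. Cambridge University Press, 1988.
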